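# Unordered Faces Are Not Enough for Topological Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for hypergraphs and simplicial complexes usually store features on sets of nodes, and they are strengthened by *lifting*, which adds larger sets. We prove that lifting does not recover the power of networks on ordered tuples. A network with features on all $2^N$ subsets of the nodes, of any depth and width, fails to separate two three-dimensional complexes on ten nodes. It cannot compute Betti numbers in a fixed dimension, even when given the isomorphism type of every induced subcomplex on up to $N/1000$ nodes. Orienting the faces does not make it universal either: that requires attaching $\Omega(N)$ ordered nodes to each face. The proofs track which Fourier frequencies of the input a face-vector can store.

## 1. Introduction

A higher order network has to choose what indexes its features. Ordered tuples of nodes lead to the Weisfeiler–Leman (WL) hierarchy, which eventually separates all non-isomorphic inputs. Unordered or oriented faces are cheaper, and they are the standard choice for hypergraphs and complexes. This paper settles whether, on such inputs, the cheaper choice catches up once the faces are allowed to grow.

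We start from the idea behind the incidence networks of Albooyeh et al. (2019). If a structure is densified so that all faces are present, its tensors decompose into orbits of the symmetric group, called *face-vectors*. An architecture can then be described by the face-vectors that it stores. They use this description to build layers, and we use it to prove lower bounds. An orbit is determined by the stabilizer of one face, and a feature on that face cannot record anything that its stabilizer changes.

This restriction survives any number of layers. We build small groups of nodes that carry two quantities. A set of nodes can record either quantity, but never both. We then wire these groups together so that the inputs differ only in a global sum, and every way of computing the sum must at some step hold both quantities of one group.

The construction gives three results, each for faces of unrestricted size. Networks on undirected faces are not universal (Theorem 3.1). They cannot compute homology, even after a lifting that inspects a constant fraction of the nodes at a time (Theorem 4.4). Networks on oriented faces need linearly many additional ordered nodes to become universal (Theorem 4.5). In particular, neither kind of face reaches a certain *fixed* level of the tuple hierarchy.

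## 2. Related Works

We review the closest results on set-based and topological networks, followed by the sources of our technique.

**Set-Based Graph Networks.** Networks on $k$-tuples attain the power of $k$-WL and become universal as $k$ grows (Maron et al., 2019a;b). The implementation of Morris et al. (2019) uses $k$-sets, which loses power for $k=3$ (Sato, 2020). Zhao et al. (2022) use all sets of size at most $k$, colored by their induced subgraphs. They conjecture that on graphs neither removing the order nor removing repetitions loses power. We do not address their conjectures for graphs. For complexes, we show that no increase of the set size as a function of $k$ makes up the loss.

**Topological Deep Learning.** Higher order message passing acts on undirected cells (Bodnar et al., 2021a;b; Hajij et al., 2022) or oriented ones (Roddenberry et al., 2021). The equivariant linear layers on undirected faces are known (Albooyeh et al., 2019; Kim et al., 2022), and their surrounding expressivity theory is active (Akbari et al., 2026; Jiang et al., 2026). Papamarkou et al. (2024) ask which topological invariants networks can learn. The closest answer is by Eitan et al. (2025). They show that message passing on a given complex can miss homology, give limitations for particular liftings, and obtain full expressivity from tuples of cells. Their homology example, one torus against two, is resolved once all pairs of nodes carry features. We know of no earlier lower bound for message passing among all subsets.

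**Reconstruction and Parity.** Hypergraphs need not be determined by their node-deleted parts (Kocay, 1987), nor ordered relations by their small restrictions (Pouzet, 1979). Our inputs are undirected, and our networks pass messages both upward and downward indefinitely. Hiding a global sum in local constraints is the method of Cai et al. (1992). Tracking the parities that a restricted system can derive is familiar from proof complexity (Grigoriev, 2001). The four constraints of Section 3.2 follow the pattern of incompatible measurements in Clauser et al. (1969).

## 3. Three-Dimensional Complexes

We first fix the model and give a small counterexample. Section 4 develops the general argument.

### 3.1. Layers

A *complex* $X$ is a family of subsets of $[N]$ closed under taking subsets, possibly with node labels. Its maximal members are its *facets*. Features are indexed by a finite set $U$ of *units*, on which $S_N$ acts. We consider three choices:

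- **Undirected:** all subsets of $[N]$.
- **Oriented with $d$ marks:** all pairs consisting of an oriented subset of any size and a tuple of at most $d$ nodes, the *marks*. An orientation is an ordering up to even permutations.
- **Directed of order $k$:** all tuples of at most $k$ nodes.

**Definition 1 (Network).** The initial feature $h^0(X,u)$ records whether the node set of $u$ is a face of $X$, and the label of $u$ if it is a single node. An *$\ell$-informed* network also receives, for every $u$ with at most $\ell$ nodes, the isomorphism type of $u$ together with the subcomplex induced on its nodes. A layer computes

$$h^{n+1}(X,u)=\phi_n\Big(\{\!\{\,([u,v,w],\,h^n(X,v),\,h^n(X,w)) : v,w\in U\,\}\!\}\Big), \tag{1}$$

where $[u,v,w]$ is the $S_N$-orbit of the triple and $\phi_n$ is an arbitrary function of the multiset. The output is the final feature of the empty unit $\emptyset$. The network *separates* two complexes if their outputs differ.

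Layer (1) includes all equivariant linear and bilinear maps, pointwise nonlinearities, sparsity masks and attention. On oriented faces it includes boundary operators and Hodge Laplacians.

It also covers message passing on a lifted complex. The cells, their ranks and their features may be any function of the initial features or of earlier layers. Incidence of two cells is determined by the orbit of the pair. For adjacency, one layer records for each subset whether a cell of a given rank contains it, and the next reads this at $w=u\cup v$. Co-adjacency is handled dually with $w=u\cap v$. Some limit on $\ell$ is necessary, since an $N$-informed network is handed the isomorphism type of $X$.

Our lower bounds hold for all layers (1). The directed networks in our upper bounds use only pooling, broadcasting and pointwise functions, so they are ordinary incidence networks.

### 3.2. Two Squares

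A *square* has nodes $x\in\mathbb Z_4$ and sides $\{x,x+1\}$. Define

$$\operatorname{val}(x)=x\bmod 2,\qquad \operatorname{val}(\{x,x+1\})=x\bmod 2 .$$

Take two squares and two further nodes $o,o'$. Let $x,e$ range over the nodes and sides of the first square, and $y,e'$ over those of the second. For $t\in\mathbb F_2^4$, the complex $X_t$ has the following facets.

| Constraint | Facet | Present when |
|---|---|---|
| 1 | $\{x,y,o,o'\}$ | $\operatorname{val}x+\operatorname{val}y=t_1$ |
| 2 | $\{x,o\}\cup e'$ | $\operatorname{val}x+\operatorname{val}e'=t_2$ |
| 3 | $e\cup\{y,o\}$ | $\operatorname{val}e+\operatorname{val}y=t_3$ |
| 4 | $e\cup e'$ | $\operatorname{val}e+\operatorname{val}e'=t_4$ |

> **Theorem 3.1.** The three-dimensional complexes $X_{0000}$ and $X_{1000}$ on ten nodes are separated by a directed network of order 4. No undirected network (with $\ell=0$) separates them.

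Appendix A.4 gives the proof. The reason is that every subset of a square is fixed by a reflection, and a reflection flips either the node values or the side values, but not both.

The same statement for graphs would refute the Kelly–Ulam reconstruction conjecture. Under that conjecture, pooling from $m$-sets to $(m+1)$-sets computes the isomorphism type of every induced subgraph.

## 4. Higher Dimensional Complexes

A 4-informed network can inspect an entire facet of the example above. We now build examples that withstand $\ell=\Omega(N)$. Section 4.1 gives a criterion for indistinguishability and Section 4.2 a way to meet it. Sections 4.3 and 4.4 apply them to homology and to oriented faces.

### 4.1. Symmetry & Frequencies

Fix a prime $p$, a set $C$ of $M$ *constraints*, a subgroup $\Gamma\le S_N$ and a homomorphism $\theta:\Gamma\to\mathbb F_p^C$. Consider complexes $X_t$, for $t\in\mathbb F_p^C$, such that

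$$g\cdot X_t=X_{t+\theta(g)}\qquad\text{for all } g\in\Gamma. \tag{2}$$

Let $\Gamma_u$ be the stabilizer of a unit $u$, and put $V_u=\theta(\Gamma_u)^\perp$. A frequency $z\in\mathbb F_p^C$ is *visible* if it belongs to some $V_u$.

**Definition 2 (Vote).** A *vote* is a map $\lambda$ from the visible frequencies to $\mathbb F_p$ such that $\lambda(z+z')=\lambda(z)+\lambda(z')$ whenever $z$, $z'$ and $z+z'$ are all visible.

> **Theorem 4.1.** Suppose that (2) holds and $V_\emptyset$ is spanned by the all-ones vector $\mathbf 1$. Suppose that a vote satisfies $\lambda(\mathbf 1)=1$ and vanishes on all visible frequencies with at most $m$ nonzero entries. If the initial features are equivariant and each $h^0(X_t,u)$ depends on at most $m$ coordinates of $t$, then the output is independent of $t$.

This is proved in Appendix A.1.

### 4.2. Sites & Wirings

**Definition 3 (Site).** A *site* is a set of nodes with a permutation group $G$, a surjective homomorphism $(\alpha,\beta):G\to\mathbb F_p^2$, and two $G$-invariant families of subsets, the *$\alpha$-faces* and *$\beta$-faces*. These have values in $\mathbb F_p$. Applying $g$ adds $\alpha(g)$ to the value of an $\alpha$-face and $\beta(g)$ to the value of a $\beta$-face.

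**Example 1 (Square, $p=2$).** The group consists of the maps $x\mapsto\pm x+b$. The $\alpha$-faces are the nodes and the $\beta$-faces are the sides. A rotation has $(\alpha,\beta)=(b,b)$ and a reflection has $(\alpha,\beta)=(b,b+1)$, modulo 2.

**Example 2 (Ternary site, $p=3$).** The nodes are $\mathbb F_3\times\mathbb F_4$, viewed as three blocks of four. Let $\omega$ generate $\mathbb F_4^\times$. The group consists of all maps

$$g(j,x)=(j+a,\ \omega^{i_j}x+b_j),\qquad \alpha(g)=a,\quad \beta(g)=i_0+i_1+i_2 .$$

The $\alpha$-faces are the nodes, with $\operatorname{val}(j,x)=j$. A $\beta$-face has exactly two nodes $x_j,y_j$ in each block, and its value is $\sum_j\log_\omega(x_j-y_j)$.

A *wiring* takes disjoint sites and assigns to each site $s$ four distinct constraints: an *$\alpha$-pair* $(a_s,a_s')$ and a *$\beta$-pair* $(b_s,b_s')$. Let $\Gamma$ be the product of the site groups, fixing all nodes outside the sites. Define $\theta$ by

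$$\langle z,\theta(g)\rangle=\sum_s\Big[(z_{a_s}-z_{a_s'})\,\alpha(g_s)+(z_{b_s}-z_{b_s'})\,\beta(g_s)\Big]. \tag{3}$$

In all our wirings the pairs form a connected graph on $C$. Surjectivity of $(\alpha,\beta)$ then shows that $V_\emptyset$ is spanned by $\mathbf 1$.

A *selection* for a constraint $c$ is a union of one $\alpha$-face from each site whose $\alpha$-pair contains $c$, and one $\beta$-face from each site whose $\beta$-pair contains $c$. Its value $\operatorname{val}_c$ is the sum of their values, with sign $+$ where $c$ is first in the pair and $-$ where it is second. Thus

$$\operatorname{val}_c(g\cdot\sigma)=\operatorname{val}_c(\sigma)+\theta(g)_c. \tag{4}$$

**Lemma 4.2.** *Let $z\in V_u$. Suppose that $s$ is a square and $u$ is undirected, or that $s$ is a ternary site and $u$ is an oriented face with no mark in $s$. Then $z_{a_s}=z_{a_s'}$ or $z_{b_s}=z_{b_s'}$.*

We use this lemma to force visible frequencies to be almost constant. Let $B$ be a graph on $C$. A *window* is a connected set of four vertices of $B$. It is *good* for $z$ if $z$ takes some value, its *majority*, at least three times on it.

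**Lemma 4.3.** *Let $M\ge8$ and let $B$ have maximum degree at most 5. Suppose that deleting any set of at most $12d$ vertices leaves a component with more than $M/2$ vertices, and that for each visible $z$ all but at most $d$ windows are good. Then there is a vote as in Theorem 4.1 with $m=M/12$.*

Both lemmas are proved in Appendix A.

### 4.3. Homology

> **Theorem 4.4.** For every $M\ge60$ there are two unlabeled 15-dimensional complexes on $N=16M+1$ nodes such that:
>
> (a) their Betti numbers in dimension 15 differ by one;
>
> (b) a directed network of order 48 separates them;
>
> (c) no $\lfloor N/1000\rfloor$-informed undirected network separates them.

Appendix B contains the construction. It wires squares around a cycle so that a cycle of top dimension can be carried all the way around. Whether it returns with the same sign depends on $\sum_ct_c$, which undirected networks cannot determine.

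In particular, the set-based WL test of Zhao et al., applied to complexes, needs sets of size $\Omega(N)$ to match directed networks of order 48.

### 4.4. Oriented Faces and Marked Nodes

An oriented face has a smaller stabilizer than an undirected one, but the index is at most two, which does not matter modulo three. A mark can break the symmetry of only the site that contains it.

> **Theorem 4.5.** For all $d\ge0$ and $L\ge1$ there are two node-labeled complexes on $N=\Theta((d+1)L)$ nodes, each node lying in $O(1)$ faces, such that:
>
> (a) a directed network of order $O(d+1)$ separates them;
>
> (b) for some $\ell=\Omega(N)$, no $\ell$-informed oriented network with $d$ marks separates them.
>
> All implied constants are absolute.

See Appendix C for the proof. With $d=0$, oriented faces of all sizes fail to simulate directed faces of a fixed size. With $L=1$, universality on complexes of bounded dimension requires $\Omega(N)$ marks. This is tight up to a constant, because a tuple of all $N$ nodes can collect the entire complex.

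**Example 3 (One random bit per node).** Give a directed network of order $d$ an extra binary node feature, drawn from any fixed exchangeable distribution. Node dropout is a special case. The bits define a subset $S$, so a network with $d$ marks can run this model for all $S$ at once and return the multiset of pairs $(|S|,\text{output})$. The two complexes of Theorem 4.5 therefore give exactly the same output distribution.

## 5. Conclusion and Future Work

On simplicial complexes, larger faces cannot substitute for ordered nodes. Networks on all undirected faces are not universal and cannot compute Betti numbers. Networks on all oriented faces still miss a fixed level of the tuple hierarchy.

Universality of undirected networks fails in dimension three, and in dimension one it would follow from the reconstruction conjecture. We leave dimension two open. The constants in Theorems 4.4 and 4.5 are not optimized. It would also be useful to know whether the obstruction occurs for triangulated manifolds.

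## A. Proofs

### A.1. Proof of Theorem 4.1

Expand functions of $t$ in the characters $t\mapsto e^{2\pi\mathrm i\langle z,t\rangle/p}$. A function has Fourier support in a subspace $K$ exactly when it is constant on the cosets of $K^\perp$.

The vote is additive on $V_u$, so $K_u=\{z\in V_u:\lambda(z)=0\}$ is a subspace. We show by induction on $n$ that, for every unit $u$ and value $a$, the indicator $t\mapsto 1[h^n(X_t,u)=a]$ has Fourier support in $K_u$.

First, let $F(X,u)$ be any equivariant numerical function. For $g\in\Gamma_u$, equation (2) gives

$$F(X_{t+\theta(g)},u)=F(g\cdot X_t,\,g\cdot u)=F(X_t,u).$$

Hence $t\mapsto F(X_t,u)$ has Fourier support in $V_u$.

For $n=0$, every frequency of the indicator is therefore in $V_u$. It also has at most $m$ nonzero entries, so it is in $K_u$.

For the inductive step, the multiset in (1) is determined by the counts

$$F_{O,a,b}(X_t,u)=\sum_{v,w:\,[u,v,w]=O}1[h^n(X_t,v)=a]\;1[h^n(X_t,w)=b].$$

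Let $z$ be in the Fourier support of such a count. The count is equivariant, so $z\in V_u$. By induction, $z=z'+z''$ with $z'\in K_v$ and $z''\in K_w$ for some $v,w$. All three frequencies are visible, so $\lambda(z)=0$ and $z\in K_u$. Thus every count is constant on the cosets of $K_u^\perp$, and so is $h^{n+1}(X_t,u)$. This completes the induction.

Finally, $K_\emptyset=\{0\}$ because $\lambda(\mathbf 1)=1$. The output is therefore constant. ∎

### A.2. Proof of Lemma 4.2

Suppose that $r=z_{a_s}-z_{a_s'}$ and $r'=z_{b_s}-z_{b_s'}$ are both nonzero. We find $g\in\Gamma_u$, acting only on $s$, with $r\alpha(g)+r'\beta(g)\ne0$. By (3), this contradicts $z\in V_u$. Let $S$ be the part of the face of $u$ that lies in $s$.

*Square.* The set $S$ is empty, a node, a side, a diagonal, the complement of a node, or the whole square. Each is fixed by a reflection $g$, and $\alpha(g)+\beta(g)=1$.

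*Ternary site.* Suppose that some block meets $S$ in 0, 1, 3 or 4 nodes. Then a map $x\mapsto\omega(x-x_0)+x_0$ on that block, extended by the identity, fixes $S$. It has $(\alpha,\beta)=(0,1)$.

Otherwise $S$ is a $\beta$-face. The affine maps of $\mathbb F_4$ are transitive on pairs, so some $g$ with $\alpha(g)=1$ maps the pair in each block to the pair in the next. It fixes $S$ and hence its value, so $\beta(g)=0$.

In either case $r\alpha(g)+r'\beta(g)\neq0$. The same holds for $g^2$, since $2\ne0$ in $\mathbb F_3$. Moreover, $g^2$ permutes the face evenly and fixes all marks, so $g^2\in\Gamma_u$. ∎

### A.3. Proof of Lemma 4.3

We use three observations.

(i) *Good windows that share three vertices have the same majority.* Each majority occurs at least twice among those three vertices.

(ii) *If a window is good for $z$, $z'$ and $z+z'$, the majorities add.* At two or more vertices, both $z$ and $z'$ take their majority values. The sum of these values thus occurs at least twice in $z+z'$, so it is the majority.

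(iii) *In a connected graph, any two windows are joined by a sequence of windows in which consecutive ones share three vertices.* Every edge lies in a window, so by following a path it suffices to treat distinct windows $W,W'$ that meet. Let $P$ be a largest component of $W\cap W'$, and choose $x\in W'\setminus P$ adjacent to $P$. Then $x\notin W$. Extend a spanning tree of $P\cup\{x\}$ to one of $W\cup\{x\}$, and delete a leaf outside $P\cup\{x\}$. The resulting window shares three vertices with $W$, and its intersection with $W'$ has a component larger than $P$. Repeat until it equals $W'$.

For visible $z$, delete the at most $4d$ vertices of the windows that are not good. Let $H(z)$ be the unique remaining component with more than $M/2$ vertices. By (i) and (iii), all windows in $H(z)$ have the same majority. Define $\lambda(z)$ to be this value. Then $\lambda(\mathbf 1)=1$.

If $z$, $z'$ and $z+z'$ are visible, make all three deletions together. A component with more than $M/2$ vertices remains, and it lies in each of $H(z)$, $H(z')$ and $H(z+z')$. Applying (ii) to one of its windows shows that $\lambda$ is a vote.

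If $\lambda(z)\ne0$, every edge of $H(z)$ has an endpoint in the support of $z$, because it lies in a window with nonzero majority. Every vertex of $H(z)$ is therefore in the support or adjacent to it. Hence $6\,|\operatorname{supp}z|>M/2$. ∎

### A.4. Proof of Theorem 3.1

**Separation.** The node $o$ lies in 24 facets, $o'$ in 8, and every other node in 12. So pooling identifies $o$ and $o'$.

Consider a facet $e\cup e'$ avoiding $o$. Each side has one node of each value, so exactly two triples in this facet form facets with $o$. They are $\{x\}\cup e'$ and $e\cup\{y\}$, where

$$\operatorname{val}x+\operatorname{val}y=(t_2+\operatorname{val}e')+(t_3+\operatorname{val}e)=t_2+t_3+t_4 .$$

Their intersection $\{x,y\}$ forms a facet with $\{o,o'\}$ exactly when $\sum_ct_c=0$. A directed network of order 4 computes the indicators of these facets, triples and pairs, broadcasts them to 4-tuples, multiplies them and pools.

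**Indistinguishability.** Wire the first square with $\alpha$-pair $(1,2)$ and $\beta$-pair $(3,4)$, and the second with $\alpha$-pair $(1,3)$ and $\beta$-pair $(2,4)$. Equation (4) gives (2). By Lemma 4.2, every visible $z$ satisfies

$$(z_1=z_2\ \text{ or }\ z_3=z_4)\quad\text{and}\quad(z_1=z_3\ \text{ or }\ z_2=z_4). \tag{5}$$

In each of the four cases, three entries agree. By (ii), the majority is a vote, and it meets the conditions of Theorem 4.1 with $m=1$. The indicator that a given set is a facet depends on at most one coordinate of $t$, so the theorem applies with these initial features. The face indicators of Definition 1 are obtained from them in one layer. ∎

## B. Proof of Theorem 4.4

### B.1. The Wiring

Let $C=\mathbb Z_M$ and let $B$ be the cycle on $C$. For $j\in\mathbb Z_M$ and $q\in\{2,3\}$, take a square $(j,q)$ with $\beta$-pair $(j,j+1)$ and $\alpha$-pair $(j-1,j+q)$. By Lemma 4.2, a visible $z$ satisfies

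$$z_j\ne z_{j+1}\ \Longrightarrow\ z_{j-1}=z_{j+2}=z_{j+3}.$$

Every window is then good. By translation it suffices to check $(z_1,z_2,z_3,z_4)$. If $z_2\ne z_3$, then $z_1=z_4$, and one of $z_2,z_3$ equals them. If $z_2=z_3$, then either $z_1=z_2$, or the implication with $j=1$ gives $z_3=z_4$. So Lemma 4.3 applies with $d=0$.

### B.2. A Linear System

A *profile* gives each square a size 0, 1 or 2. It describes the sets of square nodes that meet each square in the empty set, a node or a side, respectively. At time $c\in\mathbb Z_M$, give square $(j,q)$ the size

$$2\ \text{ if } c\in\{j,j+1\},\qquad 1\ \text{ if } c\in\{j-1\}\cup\{j+2,\dots,j+q\},\qquad 0\ \text{ otherwise}.$$

A set $\sigma$ with this profile has 13 nodes. It consists of a selection for $c$ and one node of square $(c-2,3)$. Write $\operatorname{val}_c(\sigma)$ for the value of that selection.

From time $c$ to time $c+1$, the four squares $(c+2,q)$ and $(c+1,q)$ grow by one, and the four squares $(c-1,q)$ and $(c-q,q)$ shrink by one. Make these changes one at a time, alternately growing and shrinking, and beginning with $(c+2,2)$. This gives families $A_i$ for $i\in\mathbb Z_{8M}$, where $A_{8c}$ corresponds to time $c$. Their sets have 13 nodes for even $i$ and 14 for odd $i$. For even $i$, the profiles of $A_i$ and $A_{i+2}$ differ, so these families are disjoint.

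Let $E_i=\mathbb R^{A_i}$. It is the tensor product over squares of $R_0=\mathbb R$, $R_1=\mathbb R^{\text{nodes}}$ or $R_2=\mathbb R^{\text{sides}}$, according to the size. Let $\partial:R_2\to R_1$ send a side to its odd node minus its even node, and let $\partial:R_1\to R_0$ sum the coordinates.

For odd $i$, let $\partial^\pm:E_i\to E_{i\pm1}$ apply $\partial$ to the one factor that changes. For even $i$, let $T_i$ multiply coordinate $\sigma$ by $(-1)^{\operatorname{val}_c(\sigma)}$ if $i=8c$, and let it be the identity otherwise. Given signs $\varepsilon_i$, consider the following system in the unknowns $f_i\in E_i$, $i$ odd:

$$\partial^+f_{i-1}=\varepsilon_i\,T_i\,\partial^-f_{i+1}\qquad\text{for all even } i. \tag{6}$$

**Lemma B.1.** *There is a number $D$, independent of the signs, such that the solution space of (6) has dimension $D+1$ if $\prod_i\varepsilon_i=1$, and dimension $D$ otherwise.*

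The proof is an elementary case of the decomposition used in circle-valued persistence (Burghelea & Dey, 2013).

*Proof.* Arrange the spaces $E_i$ in a cyclic diagram, with arrows $\partial^+$ and $\varepsilon_iT_i\partial^-$ pointing into each even position. Solutions of (6) correspond to *sections*, that is, choices of one vector in each space compatible with all arrows.

Without the signs, this diagram is a tensor product of one diagram per square. Let $S$ denote multiplication by $(-1)^{\operatorname{val}}$ on nodes or on sides. Omitting identity maps, the diagram of each square is

$$R_0\xleftarrow{\partial}R_1\xleftarrow{S}R_1\xleftarrow{\partial}R_2\xleftarrow{S}R_2\xleftarrow{S}R_2\xrightarrow{\partial}R_1\xleftarrow{S}R_1\xrightarrow{\partial}R_0,$$

with the two ends joined by identities. The four maps $S$ occur at times $j-1$, $j$, $j+1$ and $j+q$. This diagram has the nowhere-zero section

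$$-8,\quad -2\cdot\mathbf 1,\quad -2S\mathbf 1,\quad \mathbf 1,\quad S\mathbf 1,\quad \mathbf 1,\quad -2S\mathbf 1,\quad -2\cdot\mathbf 1,\quad -8 .$$

The transposed arrows also preserve the lines spanned by these vectors. Indeed, $S$ is a symmetric involution, $\partial^\top1=\mathbf 1$, and $\partial^\top S\mathbf 1=-2\cdot\mathbf 1$. The diagram is therefore the direct sum of these lines and their orthogonal complements. The complement is zero at $R_0$.

Expand the tensor product accordingly. The signs multiply whole arrows, so they respect the resulting direct sum.

A summand with at least one complement factor is zero at some position. Cut the cycle there and remove the signs by successively negating spaces. This shows that its space of sections has a dimension independent of the signs. Let $D$ be the sum of these dimensions.

The remaining summand is a cycle of isomorphisms between lines, and it has a nonzero section when all signs are $+1$. It therefore contributes one dimension if $\prod_i\varepsilon_i=1$, and none otherwise. ∎

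### B.3. The Complex

Add an ordered pair of new *tag* nodes for each odd $i$, and one *apex*. There are $8M$ square nodes and $8M$ tags, so $N=16M+1$.

Fix $t\in\mathbb F_2^C$. Let $i$ be even, with tags $(\mu,\mu')$ at $i-1$ and $(\nu,\nu')$ at $i+1$. Call $\sigma\in A_i$ *twisted* if $i=8c$ and $\operatorname{val}_c(\sigma)\ne t_c$. Put $(y,y')=(\nu',\nu)$ if $\sigma$ is twisted, and $(y,y')=(\nu,\nu')$ otherwise. The *basic facets* are:

1. for odd $i$, each set of $A_i$ together with the two tags of $i$;
2. for even $i$ and $\sigma\in A_i$, the sets $\sigma\cup\{\mu,\mu',y\}$ and $\sigma\cup\{\mu',y,y'\}$.

The *hinges* are the 15-node sets

$$\sigma\cup\{\mu,\mu'\},\qquad\sigma\cup\{\mu',y\},\qquad\sigma\cup\{y,y'\}\qquad(i\text{ even},\ \sigma\in A_i).$$

The facets of $X_t$ are the basic facets and the sets $\{\text{apex}\}\cup\rho$, where $\rho$ is a 15-node subset of a basic facet and is not a hinge. All facets have 16 nodes. We compare $t=0$ with any $t$ of odd sum.

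**Proof of (a).** The top Betti number is the dimension of the space of real 15-cycles. Write a 15-chain as $\xi+\text{apex}*\zeta$, with $\xi$ supported on basic facets and $\zeta$ on the sets $\rho$. Its boundary is $\partial\xi+\zeta-\text{apex}*\partial\zeta$, which vanishes exactly when $\zeta=-\partial\xi$. Thus cycles correspond bijectively to chains $\xi$ whose boundary vanishes on every hinge.

The basic facets containing each hinge are as follows.

- The hinge $\sigma\cup\{\mu,\mu'\}$ lies in $\sigma\cup\{\mu,\mu',y\}$ and in the facets of type 1 at $i-1$ that contain $\sigma$. Any other facet of type 2 would require $\sigma\in A_{i-2}$, which is impossible.
- Symmetrically, $\sigma\cup\{y,y'\}$ lies in $\sigma\cup\{\mu',y,y'\}$ and in the facets of type 1 at $i+1$ that contain $\sigma$.
- The hinge $\sigma\cup\{\mu',y\}$ lies only in the two facets of type 2 defined by $i$ and $\sigma$.

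Orient each face by listing its tags first, in the order written, and then its square nodes. Use a fixed order of the squares, with each side listed from even to odd. Let $f_i$ be the coefficients of $\xi$ on the facets of type 1. Let $\gamma,\gamma'$ be its coefficients on the two facets of type 2 for $(i,\sigma)$. The three hinge conditions are

$$\gamma\pm(\partial^+f_{i-1})(\sigma)=0,\qquad \gamma+\gamma'=0,\qquad \eta\gamma'\pm(\partial^-f_{i+1})(\sigma)=0 .$$

Here $\eta=-1$ if $\sigma$ is twisted and $\eta=1$ otherwise. Each sign $\pm$ is the parity of the number of nodes listed before the changing square, so it does not depend on $\sigma$ or $t$.

Eliminating $\gamma$ and $\gamma'$ gives (6), with $\prod_i\varepsilon_i$ equal to a fixed sign times $(-1)^{\sum_ct_c}$. Lemma B.1 proves (a).

**Proof of (b).** For 16-tuples $v,w$, let $\Lambda(v,w)=\langle\partial[v],\partial[w]\rangle$ if both list facets, and let it be 0 otherwise. This entry is determined by the two facet indicators and the equality pattern of $(v,w)$. A directed network of order 48 multiplies such matrices by broadcasting, taking pointwise products and pooling. It can therefore compute $\operatorname{tr}\Lambda^n$ for any $n$, as well as the number of facets.

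The matrix $\Lambda$ is a Gram matrix with the same rank as the top boundary map, and the traces of its powers determine that rank. The top Betti number is the number of facets minus this rank. By (a), the number of facets or one of the traces differs.

**Proof of (c).** The group $\Gamma$ preserves each $A_i$. By (4), $g$ maps the twisted sets for $t$ to those for $t+\theta(g)$. Hence (2) holds.

A node of square $(j,q)$ occurs in $A_{8c}$ for at most five values of $c$, and the position of a tag is adjacent to at most one position $8c$. So the basic facets and hinges through any node other than the apex depend on at most five coordinates of $t$. They determine all faces through that node. The empty set and the apex are always faces.

Each initial feature therefore depends on at most $5\max(\ell,1)$ coordinates. For $\ell=\lfloor N/1000\rfloor$ and $M\ge60$, this is at most $M/12$. Theorem 4.1 and Section B.1 finish the proof. ∎

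## C. Proof of Theorem 4.5

**The base graph.** We use the following result of Bollobás (1988). There is an absolute $\kappa>0$ such that, for every sufficiently large even $w$, some cubic graph $E$ on $w$ vertices has at least $\kappa|P|$ edges leaving every vertex set $P$ with $|P|\le w/2$.

Choose $w=\Theta(d+1)$ with $w\ge48$ and $w>12d(1+3/\kappa)$. If deleting a set $Q$ leaves only components of size at most $w/2$, then $\kappa(w-|Q|)\le3|Q|$, which forces $|Q|>12d$.

Let $B$ consist of $L$ copies of $E$ in a row, with corresponding vertices of consecutive copies joined. It has $M=wL$ vertices and maximum degree at most 5. After at most $12d$ deletions, each copy has a component with more than $w/2$ vertices. Two such components in consecutive copies contain corresponding vertices, so they are connected. Thus $B$ satisfies the connectivity hypothesis of Lemma 4.3.

**The complexes.** For each window $\{c_1,c_2,c_3,c_4\}$ of $B$, take two ternary sites. The first has $\alpha$-pair $(c_1,c_2)$ and $\beta$-pair $(c_3,c_4)$. The second has $\alpha$-pair $(c_1,c_3)$ and $\beta$-pair $(c_2,c_4)$. Add one node $o_c$ for each constraint, and label every node by its site or constraint. The facets of $X_t$ are

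$$\{o_c\}\cup\sigma,\qquad\sigma\text{ a selection for } c\text{ with }\operatorname{val}_c(\sigma)=t_c .$$

Every constraint lies in at least one and at most $O(1)$ windows. Hence $N=\Theta(M)$ and every node lies in $O(1)$ faces. Equation (4) gives (2). We compare $t=0$ with any $t$ of nonzero sum.

**Proof of (b).** Let $z\in V_u$. All but at most $d$ windows have no mark of $u$ in either of their sites. By Lemma 4.2, these windows satisfy (5), so they are good. Lemma 4.3 supplies a vote with $m=M/12$.

A node lies in the facets of at most four constraints. For $\ell=\lfloor M/48\rfloor=\Omega(N)$, every initial feature therefore depends on at most $M/12$ coordinates. Theorem 4.1 applies.

**Proof of (a).** Give each site two variables: an $\alpha$-variable ranging over its nodes, and a $\beta$-variable ranging over its 6-tuples of distinct nodes. Each variable belongs to the two constraints of the corresponding pair. An assignment *satisfies* $c$ if $o_c$ and the nodes in the variables of $c$ form a face. Such a face has the size of a facet through $o_c$, so these nodes form a selection of value $t_c$.

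For $t=0$, choosing faces of value zero satisfies all constraints. Conversely, suppose that an assignment satisfies all constraints. In the sum of their equations, the value of each variable appears once with each sign. Hence $\sum_ct_c=0$, and satisfiability separates the two complexes.

A directed network decides satisfiability by processing the constraints one at a time, copy by copy. Call a variable *active* if exactly one of its constraints has been processed. Maintain the Boolean tensor, indexed by the active variables, that records whether their values extend to an assignment satisfying all processed constraints.

To process $c$, broadcast this tensor over the new variables of $c$. Multiply it by the tests for labels, for distinctness, and for satisfaction of $c$. Then pool over the variables that are no longer needed, and threshold.

The two constraints of a variable lie in one window, so they are at most three copies apart. Only $O(w)$ variables are active at any time, and each has at most six nodes. The order is therefore $O(w)=O(d+1)$. ∎
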